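\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\pref}{\succsim}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\TPS}{\mathrm{TPS}}

\title{Ex-ante and Ex-post Fairness for Every Risk Attitude\\ under Free Disposal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lottery over allocations is stochastically envy-free if each agent's random bundle first-order stochastically dominates, in her own ranking, the random bundle of every other agent. Such a lottery is envy-free whatever the agents' attitudes to risk. For $n$ agents with arbitrary monotone preferences over bundles, we compute a stochastically envy-free lottery whose outcomes are all envy-free up to one good (EF1) and leave at most $n-1$ goods unallocated. The algorithm takes polynomial time and only compares bundles. A second algorithm may leave more goods unallocated, but none that an agent prefers to her bundle. Under additive utilities, it always gives each agent the optimal fraction $n/(2n-1)$ of her truncated proportional share. If we do not require polynomial time, its outcomes can be made EFX. Both algorithms achieve strong EF1, for which we prove that disposal is unavoidable, even with submodular utilities and envy-freeness only in expectation. We also show that the probabilistic serial outcome need not have a stochastically envy-free EF1 implementation. Finally, for additive utilities, we obtain complete allocations that are envy-free in expectation, EF2 ex-post, and meet the same optimal share guarantee.
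\end{abstract}

\section{Introduction}

Lotteries are the usual way to treat agents equally when goods cannot be split. A lottery can be judged before the draw or after it, and we would like it to be fair at both moments. In this paper, we ask whether this is possible when we know only how the agents rank bundles of goods, and nothing about how they evaluate risk.

Consider three agents who assign the same additive values $6,5,4,3,2,1$ to six goods. Naming the goods by their values, take the uniform lottery over
\[
(\{6,3\},\{5,1\},\{4,2\}),\qquad (\{5,2\},\{4,3\},\{6,1\}),\qquad (\{4,1\},\{6,2\},\{5,3\}).
\]
Each outcome is envy-free up to one good (EF1), and each agent gets each good with probability $1/3$. Yet the first agent ends up with value $5$, $7$ or $9$, while the others end up with $6$, $7$ or $8$. If she is risk-averse, or simply needs a value of at least $6$, then she envies both of them before the draw. With identical agents we could remove this envy by shuffling the bundles. When preferences differ, shuffling can destroy EF1.

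Freeman, Shah and Vaish~\cite{FSV20} proved that, for additive utilities, some lottery over EF1 allocations is envy-free in expectation. Aziz~\cite{Aziz20} obtained such a lottery from the probabilistic serial (PS) rule~\cite{BM01} with his PS-Lottery algorithm, which needs only the agents' rankings of single goods. These results assume both that the value of a bundle is a sum and that agents are neutral to risk in that sum. The second assumption is awkward, since one reason to want ex-post fairness is that agents care about more than averages.

The ex-ante requirement that needs neither assumption is \emph{stochastic envy-freeness}: for any standard that an agent may set, her own bundle is at least as likely to meet it as anyone else's. Babaioff, Ezra and Feige~\cite{BEF21} achieved it together with ex-post fairness for matroid rank utilities. For general preferences over bundles, Nguyen, Teytelboym and Vardi~\cite{NTV25} combine it with EF1 and efficiency. As in earlier work on combinatorial assignment~\cite{Budish11,NPV16}, their outcomes are only approximately feasible and may over-allocate goods, which is a serious matter when there is one copy of each good.

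With exact feasibility, the general results known to us are approximate ex-ante. Feldman, Mauras, Narayan and Ponitka~\cite{FMNP24} obtain $\frac12$-envy-freeness in expectation, with complete EF1 and $\frac12$-EFX outcomes, for subadditive utilities. Kavitha et al.~\cite{KPVVY25} obtain the same factor for monotone utilities, with EFX outcomes that leave an unenvied set of goods unallocated. Exact envy-freeness in expectation is known for special classes such as multi-demand utilities~\cite{HSV24}. Panchapakesan and Vaish~\cite{PV26} give a general route to it through subsidies and duality. Their reduction fixes one cardinal utility function for each agent, so it does not give stochastic dominance.

We show that exact stochastic envy-freeness, exact feasibility and EF1 are compatible for \emph{all} monotone preferences, provided that up to $n-1$ goods may be left unallocated, where $n$ is the number of agents (Theorem~\ref{th:main}). The bound does not depend on the number of goods, and the whole lottery is computed in polynomial time from comparisons of bundles. We are not aware of an earlier result of this kind even for additive values.

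A second algorithm controls the value of what the agents receive instead of the number of goods left over (Theorems~\ref{th:merge} and~\ref{th:shares}). It is again stochastically envy-free and EF1, and nobody prefers an unallocated good to her bundle. For additive utilities, every outcome gives each agent $n/(2n-1)$ of her truncated proportional share, and hence at least half of her maximin share. The factor $n/(2n-1)$ is optimal even without any envy requirement. A version of the algorithm that may take exponential time has EFX outcomes.

Two impossibility results explain the form of these theorems. Firstly, the PS outcome need not have any stochastically envy-free EF1 implementation (Theorem~\ref{th:ps}), so a better decomposition of that outcome would not suffice. Secondly, our algorithms, like PS-Lottery, achieve \emph{strong} EF1, and for submodular utilities this is incompatible with ex-ante envy-freeness if all goods must be allocated (Theorem~\ref{th:complete}). We do not settle whether disposal can be avoided for ordinary EF1.

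For risk-neutral agents with additive utilities, the leftover goods can be handed out. This gives complete allocations that are ex-ante envy-free, ex-post EF2, and meet the optimal share guarantee (Theorem~\ref{th:additive}).

Our algorithms do not round a fractional allocation of single goods. They build bundles gradually and ration them by quotas on probabilities, which are the same for all agents. As in PS-Lottery, the last step is a Birkhoff decomposition.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of agents and a set $O=\{o_1,\dots,o_m\}$ of goods. Subsets of $O$ are called \emph{bundles}. We assume throughout that $m\ge n$.\footnote{If $m<n$, giving the goods to distinct agents chosen uniformly at random is complete, EFX and stochastically envy-free.} Each agent $i$ has a complete and transitive preference relation $\pref_i$ over bundles. It is \emph{monotone}: $B\pref_i B'$ whenever $B\supseteq B'$. Our algorithms access preferences through \emph{comparison queries}, which ask whether $B\pref_i B'$.

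A \emph{utility function} for agent $i$ is any $u_i:2^O\to\mathbb{R}_{\ge0}$ that represents $\pref_i$ and has $u_i(\emptyset)=0$. It is \emph{additive} if $u_i(B)=\sum_{o\in B}u_i(o)$. It is \emph{submodular} if the marginal utility of a good never increases as the bundle grows, and \emph{subadditive} if $u_i(B\cup B')\le u_i(B)+u_i(B')$ for all $B,B'$.

An \emph{allocation} $A=(A_1,\dots,A_n)$ is a tuple of pairwise disjoint bundles. It is \emph{complete} if the bundles cover $O$. We allow free disposal, so allocations need not be complete unless we say so. A \emph{lottery} is a probability distribution over allocations, and its \emph{outcomes} are the allocations of positive probability. It satisfies a property \emph{ex-post} if all its outcomes do.

\paragraph{Fairness Properties.}
An allocation $A$ is
\begin{itemize}[nosep]
\item \emph{EF$k$} if for all $i,j$ there is a set $S$ of at most $k$ goods with $A_i\pref_i A_j\setminus S$;
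\item \emph{strong EF1}~\cite{CFSV19} if every nonempty $A_j$ contains a good $o$ such that $A_i\pref_i A_j\setminus\{o\}$ for all $i$;
\item \emph{EFX} if $A_i\pref_i A_j\setminus\{o\}$ for all $i,j$ and all $o\in A_j$.
\end{itemize}
EFX implies strong EF1, which implies EF1. Given utility functions, $A$ is \emph{$\frac12$-EFX} if $u_i(A_i)\ge\frac12u_i(A_j\setminus\{o\})$ for all $i,j$ and all $o\in A_j$.

Given utility functions, a lottery is \emph{ex-ante envy-free} if $\Ex[u_i(A_i)]\ge\Ex[u_i(A_j)]$ for all $i,j$. A lottery is \emph{stochastically envy-free} if
\[
\Pr[A_i\pref_i S]\ \ge\ \Pr[A_j\pref_i S]\qquad\text{for all } i,j\in N\text{ and all } S\subseteq O.
\]
By the standard characterization of first-order stochastic dominance, this is the same as being ex-ante envy-free for every choice of utility functions. In particular, it gives $\Ex[\varphi(u_i(A_i))]\ge\Ex[\varphi(u_i(A_j))]$ for every nondecreasing $\varphi$. It differs from the SD-envy-freeness of~\cite{Aziz20}, which concerns the probabilities of single goods. The lottery in the introduction is SD-envy-free but not stochastically envy-free.

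\paragraph{Tie-breaking.}
We refine $\pref_i$ to a strict linear order $\rhd_i$ on bundles by breaking ties in favour of the larger value of $\sum_{o_k\in B}2^k$. We write $B\unrhd_i B'$ if $B\rhd_i B'$ or $B=B'$. In this order, every bundle is above all its proper subsets.

\section{The Quota-Lottery Algorithm}

Our main algorithm has two building blocks. The first turns quotas on bundles into a lottery. The second raises the quotas without losing feasibility.

\paragraph{Lots and Quotas.}
A \emph{state} consists of a family $\cR$ of pairwise disjoint nonempty sets of goods, called \emph{lots}, and a \emph{quota} $q(B)\ge0$ for each bundle $B$. We require that the quotas sum to at least $1$, and that every bundle of positive quota is nonempty and contained in a lot. Only the positive quotas are stored.

Each agent assembles one unit of probability by going down her ranking and taking as much of each bundle as its quota allows. Formally, the \emph{pivot} $\pi_i$ of agent $i$ is the $\rhd_i$-highest bundle $B$ with $\sum_{B'\unrhd_i B}q(B')\ge1$. Her \emph{demand} is the probability distribution
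\[
z_i(B)=
\begin{cases}
q(B) & \text{if } B\rhd_i\pi_i,\\
1-\sum_{B'\rhd_i\pi_i}q(B') & \text{if } B=\pi_i,\\
0 & \text{otherwise.}
\end{cases}
\]
We have $z_i(B)\le q(B)$ for all $B$, and $z_i(\pi_i)>0$. Agent $i$ \emph{demands} $B$ if $z_i(B)>0$. The \emph{load} of a lot $R$ is
\[
\load(R)=\sum_{i\in N}\ \sum_{B\subseteq R}z_i(B).
\]
The loads sum to $n$. A lot is \emph{full} if its load is $1$.

A bundle $S$ is \emph{safe} if $\pi_i\unrhd_i S$ for every agent $i$, and \emph{unsafe} otherwise. The following facts are immediate from the definitions.
\begin{enumerate}[label=(S\arabic*),nosep,leftmargin=*]
\item The empty set is safe, and so is every subset of a safe bundle.
\item Raising quotas never lowers a pivot, so it keeps safe bundles safe.
\item A safe bundle that agent $i$ demands must be $\pi_i$. Nobody demands a proper subset of a safe bundle.
\end{enumerate}

\begin{lemma}\label{lem:implement}
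Given a state in which all loads are at most $1$, we can compute, in time polynomial in $n$ and the size of the state, a lottery with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\Pr[A_i=B]=z_i(B)$ for all $i$ and $B$.
\item In every outcome, the $n$ bundles lie in distinct lots, and every full lot contains one of them.
\item In every outcome, $A_i\pref_i S$ for every agent $i$ and every safe bundle $S$.
\item The lottery is stochastically envy-free.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_{iR}=\sum_{B\subseteq R}z_i(B)$. The rows of $x$ sum to $1$ and its columns sum to at most $1$, so the number $k$ of lots is at least $n$. If $k>n$, add $k-n$ dummy rows, each with entry $(1-\load(R))/(k-n)$ in column $R$. The matrix is now bistochastic. By Birkhoff's theorem~\cite{Birkhoff46}, it is a convex combination of at most $k^2$ permutation matrices, and such a combination can be found in polynomial time. This gives a random matching in which agent $i$ gets lot $R$ with probability $x_{iR}$. A full lot is never matched to a dummy row.

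For each pair $(i,R)$ with $x_{iR}>0$, divide $[0,1)$ into intervals of lengths $z_i(B)/x_{iR}$, one for each $B\subseteq R$ that $i$ demands. Draw the matching and, independently, one uniform point of $[0,1)$. If $i$ is matched to $R$, give her the bundle whose interval contains the point. The result is an allocation, because the lots are disjoint, and (i) and (ii) hold. There are polynomially many matchings and interval endpoints, so all outcomes and their probabilities can be listed.

By (i), we always have $A_i\unrhd_i\pi_i$, which gives (iii).

For (iv), fix $i$, $j$ and $S$, and let $U=\{B: B\pref_i S\}$. This is an initial segment of the order $\rhd_i$, so
\[
\sum_{B\in U}z_i(B)=\min\Big\{1,\sum_{B\in U}q(B)\Big\}\ \ge\ \sum_{B\in U}z_j(B).
\]
The inequality holds because $z_j$ is a probability distribution bounded by $q$.
\end{proof}

\paragraph{Raising Quotas.}
If a bundle is unsafe, some agent would like more of it. Raising its quota moves that agent's probability away from the lot containing her pivot. The next lemma chooses rates at which these movements cancel.

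\begin{lemma}\label{lem:raise}
Let $\cQ$ be a family of lots, let $R_0\in\cQ$, and for each $R\in\cQ$ let $B_R\subseteq R$ be unsafe. In polynomial time, we can find nonnegative integers $(d_R)_{R\in\cQ}$ and a number $t^*>0$ such that the following hold when each $q(B_R)$ is raised by $t\,d_R$, for $0\le t\le t^*$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Every load is an affine function of $t$. It is constant for lots in $\cQ\setminus\{R_0\}$, nonincreasing for lots outside $\cQ$, and nondecreasing for $R_0$.
\item If every pivot initially lies in a lot of $\cQ$, then all loads are constant.
\item No pivot changes for $t<t^*$, and some pivot rises at $t=t^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $\pi_i$ and $z_i$ refer to $t=0$. For $R\in\cQ$ and $R'\in\cR$, let
\[
a(R,R')=\big|\{i\in N: B_R\rhd_i\pi_i \text{ and } \pi_i\subseteq R'\}\big|,
\qquad a(R)=\sum_{R'\in\cR}a(R,R').
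\]
Since $B_R$ is unsafe, $1\le a(R)\le n$. Consider the Markov chain on $\cQ$ that moves from $R$ to $R'\ne R_0$ with probability $a(R,R')/a(R)$, and to $R_0$ with the remaining probability. Take a closed communicating class, and let $\sigma$ be its stationary distribution, extended by zero to the rest of $\cQ$. It is rational and can be found by Gaussian elimination. Let the $d_R$ be coprime nonnegative integers proportional to $\sigma_R/a(R)$. Stationarity gives
\begin{equation}\label{eq:balance}
a(R')\,d_{R'}=\sum_{R\in\cQ}a(R,R')\,d_R\qquad\text{for all } R'\in\cQ\setminus\{R_0\}.
\end{equation}

Let $r_i$ be the sum of $d_R$ over the lots $R\in\cQ$ with $B_R\rhd_i\pi_i$. Since $\sum_i r_i=\sum_R a(R)d_R>0$, we can define
\[
t^*=\min\{z_i(\pi_i)/r_i : r_i>0\}>0.
\]
At time $t\le t^*$, the quotas strictly above $\pi_i$ in agent $i$'s order sum to $1-z_i(\pi_i)+t r_i\le 1$. She therefore demands the whole new quota of each of those bundles, the amount $z_i(\pi_i)-t r_i$ of $\pi_i$, and nothing else. Her pivot is unchanged while this last amount is positive, and it rises when the amount reaches zero. This proves (iii).

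Summing over the agents, the load of a lot $R'$ changes at the constant rate
\[
a(R')\,d_{R'}-\sum_{R\in\cQ}a(R,R')\,d_R,
\]
where the first term is absent if $R'\notin\cQ$. By \eqref{eq:balance}, the rate is zero on $\cQ\setminus\{R_0\}$. Outside $\cQ$ it is nonpositive, and it is zero under the assumption of (ii). The rates of all lots sum to zero, which gives both claims about $R_0$.
\end{proof}

We call an application of Lemma~\ref{lem:raise} a \emph{raising step}. It ends at $t^*$ unless we say otherwise.

\begin{remark}\label{rem:bits}
We will always have $|\cQ|\le n+1$. On the chosen class, the vector $d$ spans the kernel of an integer matrix whose entries are at most $n$ in absolute value. By Cramer's rule, each $d_R$ has $O(n\log n)$ bits. Every raising step in this paper ends at $t^*$ or when $R_0$ becomes full. Its length is thus $z_i(\pi_i)$ or $1-\load(R_0)$, divided by a positive integer of $O(n\log n)$ bits. Multiplying a common denominator of the old quotas by this integer gives a common denominator of the new ones. Hence all numbers have polynomial length after polynomially many steps.
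\end{remark}

Algorithm~\ref{alg:quota} maintains exactly $n$ lots, all of them full. A safe lot can accept one more good without endangering EF1. When no lot is safe, we raise the quotas of the lots themselves until one of them becomes safe.

\begin{algorithm}[ht]
\caption{Quota-Lottery Algorithm}\label{alg:quota}
\begin{algorithmic}[1]
\STATE Create the lots $\{o_1\},\dots,\{o_n\}$, each with quota $1/n$. All other quotas are $0$. Set $\last(\{o_k\})=o_k$.
\WHILE{no lot is safe, or some good belongs to no lot}
  \IF{some lot $R$ is safe}
    \STATE Take a good $o$ that belongs to no lot. Replace the lot $R$ by $R\cup\{o\}$ and set $\last(R\cup\{o\})=o$. Leave all quotas unchanged.
  \ELSE
    \STATE Perform a raising step with $\cQ=\cR$, any $R_0$, and $B_R=R$ for every lot $R$.
  \ENDIF
\ENDWHILE
\RETURN the lottery given by Lemma~\ref{lem:implement}.
\end{algorithmic}
\end{algorithm}

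\begin{theorem}\label{th:main}
For any monotone preferences, the Quota-Lottery Algorithm computes, in polynomial time and using only comparison queries, a lottery that is stochastically envy-free and ex-post strong EF1. All goods outside a fixed set of at most $n-1$ goods are allocated in every outcome.
\end{theorem}

\begin{proof}
For a lot $R$, write $R^-=R\setminus\{\last(R)\}$. The algorithm maintains three invariants.
\begin{enumerate}[label=(\alph*),nosep]
\item All $n$ lots are full.
\item $R^-$ is safe for every lot $R$.
\item A bundle of positive quota inside a lot $R$ is either $R$ or a subset of $R^-$.
\end{enumerate}
Initially, each agent demands $1/n$ of each lot and $R^-=\emptyset$, so all three hold. Adding a good changes no demand, and the new $R^-$ is the old lot, which was safe. A raising step preserves (a) by Lemma~\ref{lem:raise}(ii), preserves (b) by (S2), and preserves (c) because $B_R=R$.

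Goods are added $m-n$ times, so at most $m$ different bundles are ever lots. Only these bundles can have positive quota, and hence only they can be pivots. Pivots never fall, and each raising step raises one. There are therefore at most $n(m-1)$ raising steps. Pivots and safety are determined by comparisons among these $m$ bundles. With Remark~\ref{rem:bits}, this proves the bound on the running time.

By (a), Lemma~\ref{lem:implement} applies to the final state, so the lottery is stochastically envy-free. By (b), (c) and (S3), the only bundles that can be demanded inside a lot $R$ are $R$ and $R^-$. If an agent receives $R^-$, nobody envies her, by Lemma~\ref{lem:implement}(iii). If she receives $R$, nobody envies her once $\last(R)$ is removed. Thus every outcome is strong EF1.

At the end, the lots partition $O$, and each is used in every outcome. So only the $n$ goods $\last(R)$ can be unallocated. Moreover, some lot $R$ is safe. By (S3), nobody demands $R^-$ for that lot, so its last good is always allocated.
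\end{proof}

The algorithm can be read as a fractional form of the envy-cycle elimination of Lipton et al.~\cite{LMMS04}, with safe lots in place of unenvied bundles and raising steps in place of rotations. Feldman et al.~\cite{FMNP24} also use a stationary distribution to balance envy cycles, but they sample a cycle and continue from the realized allocation. We postpone all randomness to the end, as PS-Lottery does. Rationing probabilities by equal bounds is familiar from fractional deferred acceptance~\cite{KU15}.

The key additional point is that we ration the last good of a lot, while the rest of the lot is safe. Whether that good is included may depend on who receives the lot. This makes exact stochastic dominance possible, and it is also why a good may be left over.

\begin{example}
Let there be three agents and four goods $a,b,c,d$. We write $cd$ for $\{c,d\}$. The relevant parts of the rankings are
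\[
1:\ a\succ b\succ cd\succ c,\qquad 2:\ a\succ cd\succ c\succ b,\qquad 3:\ b\succ cd\succ a\succ c.
\]
We start from the lots $a$, $b$, $c$. After the first raising step the lot $c$ is safe, and $d$ is added to it. After the third, the lot $cd$ is safe and the algorithm stops.
\begin{center}
\begin{tabular}{llccccc}
\toprule
 & nonzero rates & $q(a)$ & $q(b)$ & $q(c)$ & $q(cd)$ & pivots\\
\midrule
start  &                    & $1/3$ & $1/3$ & $1/3$ & $0$   & $c,\ b,\ c$\\
step 1 & $b:1,\ \ c:2$      & $1/3$ & $1/2$ & $2/3$ & $0$   & $c,\ c,\ c$\\
step 2 & $cd:1$             & $1/3$ & $1/2$ & $2/3$ & $1/6$ & $cd,\ c,\ a$\\
step 3 & $a:1,\ \ cd:2$     & $1/2$ & $1/2$ & $2/3$ & $1/2$ & $b,\ cd,\ cd$\\
\bottomrule
\end{tabular}
\end{center}
Each agent now demands one half of each of the first two bundles in her list. The output is the uniform lottery over $(a,cd,b)$ and $(b,a,cd)$.
\end{example}

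\section{Additionally Achieving Fair Shares}

Theorem~\ref{th:main} leaves few goods unallocated, but they may be valuable. In this section, we keep its envy guarantees and replace the bound on the number of leftover goods by guarantees on value.

\paragraph{Share Properties.}
Let $u_i$ be additive. The \emph{maximin share} of agent $i$ is the largest utility she can secure by dividing $O$ into $n$ bundles and taking the worst~\cite{Budish11}. Her \emph{truncated proportional share} $\TPS_i$~\cite{BEF22} is the largest $t\ge0$ with
\[
\sum_{o\in O}\min\{u_i(o),t\}\ \ge\ nt.
\]
It is at least her maximin share. No allocation rule can guarantee more than $\frac{n}{2n-1}\TPS_i$ to every agent: with $2n-1$ goods that everyone values at $1$, we have $\TPS_i=(2n-1)/n$, and somebody gets at most one good.

\medskip

Algorithm~\ref{alg:merge} starts with every good as a lot of its own. It fills unsafe lots by raising quotas, and it merges safe lots that are little used. A lot is \emph{idle} if it is safe, consists of one good, and has load $0$. For an unsafe lot $R$, the bundle $B_R$ in a raising step is chosen in one of two ways.
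\begin{itemize}[nosep]
\item \emph{Prefix version.} List the goods of $R$ by index, and let $B_R$ be the shortest unsafe prefix.
\item \emph{Minimal version.} Let $B_R$ be an inclusion-minimal unsafe subset of $R$. This follows the use of minimal envied sets by Chaudhury et al.~\cite{CKMS21}.
\end{itemize}
Merging two lots replaces them by their union and leaves all quotas unchanged. Their loads add up.

\begin{algorithm}[ht]
\caption{Merge-Lottery Algorithm}\label{alg:merge}
Create the lots $\{o_1\},\dots,\{o_m\}$, each with quota $1/m$. All other quotas are $0$. Repeatedly apply the first applicable rule below.
\begin{enumerate}[label=(R\arabic*),nosep,leftmargin=*]
\item If there is an idle lot and a safe lot with at least two goods, merge them.
\item If some unsafe lot $R_0$ is not full, let $\cQ$ consist of $R_0$ and all full unsafe lots. Perform a raising step, stopping early if $R_0$ becomes full.
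\item If there are $n$ unsafe lots, let $\cQ$ consist of them and perform a raising step.
\item If two safe lots have total load at most $1$, merge them. Choose a pair that includes an idle lot whenever possible.
\end{enumerate}
When no rule applies, return the lottery given by Lemma~\ref{lem:implement}.
\end{algorithm}

We call a bundle $S$ \emph{unenvied} under a lottery if $A_i\pref_i S$ for every agent $i$ and every outcome $A$.

\begin{theorem}\label{th:merge}
For any monotone preferences, the Merge-Lottery Algorithm uses only comparison queries and returns a stochastically envy-free lottery over possibly incomplete allocations. The prefix version takes polynomial time and is ex-post strong EF1. The minimal version takes finite time and is ex-post EFX. For both versions:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item There is a set $D$ of at most $n-1$ goods, each of which is allocated in every outcome, such that $O\setminus D$ is a union of at most $2(n-|D|)-1$ unenvied bundles. In particular, no agent ever prefers an unallocated good to her bundle.
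\item There is a set $F$ of at most $2n-1$ goods such that $O\setminus F$ is a union of at most $n$ unenvied bundles.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Invariants.} The lots always partition $O$. All loads start at $n/m\le1$, and they stay at most $1$. This is clear for merges, and it follows from Lemma~\ref{lem:raise}(i) for (R2). When (R3) is applied, (R2) is not applicable, so the $n$ unsafe lots are full. They carry the entire load and so contain all pivots. By Lemma~\ref{lem:raise}(ii), no load changes.

Only safe lots are merged. By (S2), every lot with at least two goods is therefore a union of two safe bundles.

A bundle of positive quota is a singleton or was once chosen as some $B_R$. In the prefix version, it is safe once its last good is removed. In the minimal version, all its proper subsets are safe. These properties persist by (S2). Once we have shown termination, Lemma~\ref{lem:implement} gives stochastic envy-freeness, together with strong EF1 or EFX respectively. It also shows that a bundle that is safe at any point of the run is unenvied.

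\emph{Termination.} There are at most $m-1$ merges, so at most $2m-1$ sets are ever lots. At most $2m^2$ bundles ever have positive quota in the prefix version, and at most $2^m$ in the minimal version. The number of steps in which a pivot rises is thus at most $2nm^2$ or $n2^m$, respectively.

A raising step in which no pivot rises is an application of (R2) that stops early. It does not change which bundles are safe, so it increases the number of full unsafe lots by one. Merges do not decrease that number, which is at most $n$. Hence at most $n$ such steps occur before the next rise of a pivot. Both versions therefore terminate. By Remark~\ref{rem:bits}, the prefix version takes polynomial time.

\emph{An observation.} Suppose that neither (R2) nor (R3) applies. Then all unsafe lots are full, and there are at most $n-1$ of them. So some safe lot has positive load. If there is an idle lot, (R4) can merge it with that safe lot.

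\emph{Proof of (i).} Consider the final state. Let $D$ be the set of goods that form unsafe singleton lots, and let $f$ be the number of other unsafe lots. By the observation, these lots are full and $|D|+f\le n-1$. By Lemma~\ref{lem:implement}(ii), the goods of $D$ are always allocated.

The safe lots have total load $L=n-|D|-f\ge1$. Let $s$ be their number. We claim that $s\le 2L-1$. This is clear if $s=1$. If $s\ge2$, any two safe lots have total load greater than $1$, since (R4) does not apply. Summing over all pairs gives $(s-1)L>s(s-1)/2$, so $s<2L$. The claim follows because $L$ is an integer. Hence $O\setminus D$ is a union of at most
\[
2f+2L-1=2(n-|D|)-1
\]
safe bundles. Every unallocated good lies in one of them.

\emph{Proof of (ii).} Let $T$ be the first moment at which none of (R1)--(R3) applies and there is no idle lot. By the observation, the final state has these properties, so $T$ exists. Every merge before $T$ involves an idle lot. Until $T$, every non-singleton lot thus consists of a safe bundle and one last-added good.

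The number of non-singleton lots can grow only through (R4). When (R4) is applied before $T$, there is an idle lot but (R1) does not apply, so all non-singleton lots are unsafe. By the observation, there are at most $n-1$ of them just before the merge. It follows that there are at most $n$ non-singleton lots at time $T$.

At time $T$, every safe singleton lot has positive load, so by (S3) it is the pivot of some agent. There are therefore at most $n$ safe singleton lots, and there are at most $n-1$ unsafe lots. Let $F$ consist of the goods in singleton lots and the last-added good of each unsafe non-singleton lot. Then $|F|\le 2n-1$. Removing $F$ leaves a safe bundle in each of the at most $n$ non-singleton lots, and nothing else.
\end{proof}

Theorem~\ref{th:merge} is purely ordinal. It has the following cardinal consequences, although the algorithm never sees the utilities.

\begin{theorem}\label{th:shares}
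Consider the lottery returned by either version of the Merge-Lottery Algorithm, and let $F$ be as in Theorem~\ref{th:merge}.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If the utilities are subadditive, then every outcome is $\frac12$-EFX and satisfies $u_i(A_i)\ge\frac1n u_i(O\setminus F)$ for all $i$. Moreover, $\Ex[u_i(A_i)]\ge\frac{1}{2n-1}u_i(O)$.
\item If $u_i$ is additive, then $u_i(A_i)\ge\frac{n}{2n-1}\TPS_i$ in every outcome.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$, and let $\theta=u_i(\pi_i)$ in the final state. This is agent $i$'s lowest utility over all outcomes. Let $D$ be as in Theorem~\ref{th:merge}, and put $k=n-|D|\in\{1,\dots,n\}$. Subadditivity gives $u_i(O\setminus D)\le(2k-1)\theta$. Since $\frac{k}{2k-1}\ge\frac{n}{2n-1}$, we obtain
\begin{equation}\label{eq:cover}
k\theta\ \ge\ \frac{n}{2n-1}\,u_i(O\setminus D).
\end{equation}

(i) If $|A_j|\ge2$, then $A_j$ lies in a union of two safe bundles, so $u_i(A_j)\le2\theta$. This gives $\frac12$-EFX. Theorem~\ref{th:merge}(ii) gives $u_i(O\setminus F)\le n\theta$.

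Each $o\in D$ forms a full lot, so $q(\{o\})\ge1/n$. If $u_i(o)>\theta$, then $\{o\}\rhd_i\pi_i$. Therefore
\begin{align*}
\Ex[u_i(A_i)]&=\theta+\sum_{B\rhd_i\pi_i}q(B)\big(u_i(B)-\theta\big)
\ \ge\ \theta+\frac1n\sum_{o\in D}\big(u_i(o)-\theta\big)\\
&\ge\ \frac{k\theta+u_i(D)}{n}
\ \ge\ \frac{u_i(O\setminus D)+u_i(D)}{2n-1}
\ \ge\ \frac{u_i(O)}{2n-1},
\end{align*}
where the second line uses subadditivity and \eqref{eq:cover}.

(ii) Let $t=\TPS_i$. Then $nt\le\sum_{o\in O}\min\{u_i(o),t\}\le|D|\,t+u_i(O\setminus D)$, so $u_i(O\setminus D)\ge kt$. Substituting in \eqref{eq:cover} gives $\theta\ge\frac{n}{2n-1}t$.
\end{proof}

The bound involving $F$ is useful when goods are small. If $u_i$ is subadditive and no good is worth more than $\varepsilon\,u_i(O)/n$ to agent $i$, then she gets at least $(1-2\varepsilon)\,u_i(O)/n$ in every outcome.

Compared with~\cite{FMNP24,KPVVY25}, the ex-ante guarantee of Merge-Lottery is exact and holds for every risk attitude. Its guarantee on leftover goods is weaker: the outcomes in~\cite{FMNP24} are complete, and in~\cite{KPVVY25} the leftover goods are unenvied as a set.

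\section{Impossibility Results}

Aziz~\cite{Aziz20} showed that the PS outcome can always be implemented by EF1 allocations. One might hope to reach stochastic envy-freeness by choosing the implementation with more care. Our first result rules this out. Recall that under PS, all agents consume their best remaining good at unit speed until nothing is left. A lottery \emph{implements} the result if each agent gets each good with probability equal to the amount she consumed.

\begin{theorem}\label{th:ps}
There is an instance with three agents, four goods and additive utilities in which no lottery over EF1 allocations implements the PS outcome and is stochastically envy-free.
\end{theorem}

\begin{proof}
Take any positive additive utilities that induce the rankings below. Under PS, the goods $a$, $d$, $b$, $c$ run out at times $1/2$, $1$, $5/4$, $4/3$, which gives the probabilities shown.
\begin{center}
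\begin{tabular}{cccccc}
\toprule
agent & ranking & $a$ & $b$ & $c$ & $d$\\
\midrule
$1$ & $a\succ b\succ d\succ c$ & $1/2$ & $3/4$ & $1/12$ & $0$\\
$2$ & $a\succ c\succ b\succ d$ & $1/2$ & $0$   & $5/6$  & $0$\\
$3$ & $d\succ b\succ c\succ a$ & $0$   & $1/4$ & $1/12$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Consider an implementation by EF1 allocations. Every outcome is complete, and EF1 rules out empty bundles. So one agent gets two goods and the others get one. Each row sums to $4/3$, so each agent gets two goods with probability $1/3$. For agent $2$, these goods must be $a$ and $c$.

Suppose that agent $1$ gets $c$. Then agent $2$ has $\{a\}$, and agent $3$ has $d$. If agent $3$ also had $b$, then agent $1$ would hold only $c$, which she ranks below both $b$ and $d$. This violates EF1. Hence agent $1$ has $\{b,c\}$, and this happens with probability $1/12$.

Agent $1$ strictly prefers $\{a,c\}$ to $\{b,c\}$ and to every single good. Thus
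\[
\Pr[A_1\pref_1\{a,c\}]\ \le\ \tfrac13-\tfrac1{12}\ <\ \tfrac13\ =\ \Pr[A_2\pref_1\{a,c\}].\qedhere
\]
\end{proof}

Next, we show that the outcomes in Theorems~\ref{th:main} and~\ref{th:merge} cannot be required to be complete. Small submodular instances are already known in which complete EFX outcomes conflict with ex-ante envy-freeness~\cite{FMNP24}, and in which no complete EF1 allocation can be made envy-free by subsidies~\cite{PV26}. The following instance is in the same spirit and applies to strong EF1.

\begin{theorem}\label{th:complete}
There is an instance with three agents, four goods and monotone submodular utilities in which no lottery over complete strong EF1 allocations is ex-ante envy-free.
\end{theorem}

\begin{proof}
Let $O=\{a_1,a_2,a_3,y\}$. Agent $i$ has the following utilities.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\{a_j\}$, $j\ne i$ & $\{y\}$ & $\{a_i\}$ & pair with $a_i$ & pair without $a_i$ & three or four goods\\
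\midrule
$20$ & $21$ & $22$ & $31$ & $40$ & $40$\\
\bottomrule
\end{tabular}
\end{center}
The marginal utility of a good added to a bundle of size $0$, $1$, $2$, $3$ lies in $[20,22]$, $[9,20]$, $[0,9]$, $\{0\}$, respectively. So $u_i$ is monotone and submodular.

Let $A$ be complete and strong EF1. No bundle is empty, so one agent $h$ holds a pair and the others hold single goods. We claim that $a_h\in A_h$. Otherwise, some agent $i\ne h$ holds $\{a_h\}$, which she values at $20$. By strong EF1, the pair contains a good $x$ that nobody strictly prefers to her own bundle. Since $u_i(x)\le20$, we have $x\notin\{a_i,y\}$, and also $x\ne a_h$. So $x=a_l$, where $l$ is the third agent. But $l$ strictly prefers $a_l$ to the single good that she holds, a contradiction.

Now consider
\[
\Phi(A)=\sum_{i,j\in N}\big(u_i(A_i)-u_i(A_j)\big)=\sum_{j\in N}\Big(3u_j(A_j)-\sum_{i\in N}u_i(A_j)\Big).
\]
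Each single good contributes at most $66-62=4$ to the sum on the right. The pair is worth $31$ to its holder and $40$ to at least one other agent, so it contributes at most $93-102=-9$. Hence $\Phi(A)\le-1$. An ex-ante envy-free lottery would have $\Ex[\Phi(A)]\ge0$.
\end{proof}

\section{Additive Utilities}

If the agents have additive utilities and are neutral to risk, nothing needs to be discarded. We use the following result of Aziz~\cite{Aziz20}: for additive utilities, PS-Lottery computes in polynomial time an ex-ante envy-free lottery over complete EF1 allocations.

\begin{theorem}\label{th:additive}
For additive utilities, we can compute in polynomial time an ex-ante envy-free lottery in which every outcome is complete, is EF2, and gives each agent $i$ utility at least $\frac{n}{2n-1}\TPS_i$.
\end{theorem}

\begin{proof}
Draw $A$ from the prefix version of Merge-Lottery. Given $A$, draw $A'$ from PS-Lottery applied to the unallocated goods, and give $A_i\cup A_i'$ to agent $i$. Both stages have polynomially many outcomes, so the compound lottery can be listed in polynomial time. Its outcomes are complete, and they inherit the share guarantee of Theorem~\ref{th:shares}(ii).

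Both $A$ and $A'$ are EF1, so their union is EF2 by additivity. Finally, $\Ex[u_i(A_i)-u_i(A_j)]\ge0$ by stochastic envy-freeness, and $\Ex[u_i(A_i')-u_i(A_j')\mid A]\ge0$ for every $A$. Adding the two gives ex-ante envy-freeness.
\end{proof}

We do not claim that this lottery is stochastically envy-free, since the goods available in the second stage are correlated with the bundles of the first. Babaioff, Ezra and Feige~\cite{BEF22} guarantee half of the truncated proportional share together with ex-ante proportionality. Ma, Tao and Wang~\cite{MTW26} guarantee a constant fraction of the maximin share with a mechanism that is ex-ante envy-free and also truthful in expectation. Theorem~\ref{th:additive} makes no claim about incentives. It shows that ex-ante envy-freeness does not lower the fraction of the truncated proportional share that can be guaranteed.

\section{Conclusion}

We showed that, once some goods may be left unallocated, fairness before and after the draw requires neither additivity nor risk neutrality. Rankings of bundles are enough. Table~\ref{tab:summary} collects the guarantees.

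\begin{table}[ht]
\centering\small
\begin{tabular}{llllc}
\toprule
preferences & ex-ante & ex-post & unallocated goods & Theorem\\
\midrule
monotone & stochastic & strong EF1 & at most $n-1$ & \ref{th:main}\\
monotone & stochastic & EFX & each one unenvied & \ref{th:merge}\\
additive & stochastic & strong EF1, $\frac{n}{2n-1}\TPS$ & each one unenvied & \ref{th:merge}, \ref{th:shares}\\
additive & in expectation & EF2, $\frac{n}{2n-1}\TPS$ & none & \ref{th:additive}\\
\midrule
submodular & in expectation & strong EF1 & none & \ref{th:complete} (impossible)\\
\bottomrule
\end{tabular}
\caption{The second column gives the form of envy-freeness. Every positive result except the one for EFX comes with a polynomial-time algorithm.}\label{tab:summary}
\end{table}

We do not know whether a stochastically envy-free lottery over \emph{complete} EF1 allocations always exists, even for additive utilities. For strong EF1 and monotone preferences, Theorem~\ref{th:complete} shows that disposal is sometimes needed, but we do not know whether the bound $n-1$ is tight. Finally, our lotteries need not be Pareto optimal, and it remains to determine how much efficiency is compatible with their fairness guarantees.

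\end{document}
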